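# MOMENTUM MAKES MUON DRIFT AT LOW NEURAL LOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spectral-GD and its momentum version, Muon, provably bring a wide ReLU net to low training loss, after which the loss oscillates. We ask what the net does away from the training set during this oscillation. The answer changes as soon as the momentum is positive. Without momentum, on almost every dataset, the oscillating steps asymptotically cancel. For every positive momentum they can instead add up. On orthonormal data, full-batch Muon can then keep the training loss at $O(\eta_t^2)$ while its test predictions move at the largest order of speed that the steps allow, until the test error is proportional to the width. Slowly decaying the step to zero does not stop this. For small momentum, it happens with high probability for all bounded labels.

## 1 INTRODUCTION

Muon (Jordan et al., 2024) steps along the polar factor of a momentum buffer. With full-batch gradients $G_t$ and $M_{-1}=0$, the update is

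$$M_t=\beta M_{t-1}+G_t,\qquad W_{t+1}=W_t-\eta_t\,\mathrm{Polar}(M_t+\nu G_t).\tag{1}$$

Here $\mathrm{Polar}(U\Sigma V^\top)=UV^\top$ for a compact SVD, and $\mathrm{Polar}(0)=0$. Heavy-ball momentum is $\nu=0$, Nesterov momentum is $\nu=1/\beta$, and $\beta=\nu=0$ is Spectral-GD.

Anonymous (2026) shows that Spectral-GD trains a wide two-layer ReLU net to any target loss. That paper also observes an oscillation phase after the target is met, and proposes Spectral-GD as a model of Muon. This suggests a question: *once the loss only oscillates, does the learned function only oscillate too, and is the answer the same for both algorithms?*

**Existing theory for the oscillation phase.** The proof in Anonymous (2026) controls the iterates for a number of steps independent of the width. Roy & Chakraborty (2026) allow momentum and bound the time to reach the target. Gonon et al. (2026) identify lattice confinement and two-cycles on the isotropic quadratic, whose minimizer is unique. Closest in spirit, Kumar (2026) reports that weights keep moving during a period-two loss plateau, and studies the resulting feature alignment.

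**The Neural Tangent Kernel regime.** In a linearized net, each step of gradient descent lies in the span of the $n$ tangent features, even with momentum or normalization. Training predictions therefore determine test predictions. The known drift of oscillating gradient methods along a manifold of minimizers comes from changes in curvature (Arora et al., 2022). Polar steps leave the tangent span, so they might accumulate even when the kernel is frozen.

**Theorem (Informal Statement of the Main Result).** *Train the first layer of a width-$m$ ReLU net with a constant step, for $1\ll T\ll\sqrt m$ iterations.*

- *If $\beta=0$, then on almost every dataset, and on orthonormal data, the learned function moves by $o(T)$.*
- *For every $\beta\in(0,1)$, on sufficiently many orthonormal inputs, it can move by $\Theta(T)$ while the training loss stays $O(\eta^2)$. For small $\beta$ and $\eta$ this is the typical outcome.*

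**Comparison with known non-convergence results.** Parshakova et al. (2026) show that Muon can fail to minimize a nonsmooth convex function. Heavy-ball momentum is also known to create cycles (Goujaud et al., 2023). Those are failures to minimize the loss. Here the loss can tend to zero while the predictor diverges, with no gradient noise and even for a convex quadratic objective.

**The mechanism.** Without momentum, residuals oscillate with period two. With momentum, some samples lock into period two and others into period four. The *magnitude* of a period-four oscillation has period two. The polar factor multiplies a function of this magnitude by the *sign* of a period-two sample, and the product has nonzero mean.

**Organization.** Section 2 gives the setup and Section 3 the results. Section 4 states five lemmas and proves the theorems from them. Appendix A proves the lemmas.

## 2 MATHEMATICAL SETUP

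**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F,\|\cdot\|_*$ for the Frobenius and nuclear norms. Also $D_v=\mathrm{diag}(v)$ and $\hat v=v/\|v\|$. The $L^2$ norm refers to the uniform distribution on the unit sphere of $\mathbb R^d$, $d\ge2$.

**Model and loss.** Let $X=[x_1,\dots,x_n]$ have unit columns, with labels $y\in\mathbb R^n$. The net is

$$f(x;W)=\frac1{\sqrt m}\sum_{r=1}^m a_r\max\{0,w_r^\top x\}=\alpha\,x^\top W\phi(x;W),\qquad \phi(x;W)_r=\frac{\mathrm{sign}(a_r)}{\sqrt m}\mathbb 1\{w_r^\top x\ge0\}.$$

The fixed weights $a_r\sim\mathrm{Unif}\{\pm\alpha\}$ and initial weights $w_r(0)\sim\mathcal N(0,I_d)$ are all independent. Let $e_i(W)=y_i-f(x_i;W)$, $e_t=e(W_t)$ and $L=\frac12\|e\|^2$. With $\Phi(W)=[\phi(x_i;W)]_{i\le n}$, the selected gradient is $G_t=-\alpha XD_{e_t}\Phi(W_t)^\top$.

**Schedules.** Put $\tau_t=\sum_{s<t}\eta_s$. A schedule is *$\gamma$-slow* if $1\le\eta_t/\eta_{t+1}\le1+\gamma$ for all $t$. Examples are $\eta_0(1+\gamma t)^{-a}$ for $0\le a\le1$.

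### 2.1 KERNEL DEFINITIONS

The gate kernel is $k(x,x')=\frac14+\frac1{2\pi}\arcsin(x^\top x')$, and $K=[k(x_i,x_j)]$. If no two inputs are parallel then $K\succ0$, since each gate jumps across its own hyperplane. Given $\Phi=[\phi_1,\dots,\phi_n]$ with $\Phi^\top\Phi=K$, define

$$\Gamma(v)=XD_v\Phi^\top,\quad Q(v)=\mathrm{Polar}(\Gamma(v)),\quad N(v)=\|\Gamma(v)\|_*,\quad JZ=(x_i^\top Z\phi_i)_{i\le n},\quad g(v)=JQ(v).$$

The functions $N$ and $g$ depend only on $X$. With $A=X^\top X$ and the NTK eigenvalue $\lambda_0=\lambda_{\min}(A\circ K)>0$,

$$\langle g(v),v\rangle=N(v)\ge\sqrt{\lambda_0}\,\|v\|,\qquad\|g(v)\|\le\sqrt n.\tag{2}$$

### 2.2 ASSUMPTIONS

The following is needed only for the momentum-free result. Subscripts denote principal submatrices.

**Assumption 1 (Generic Inputs).** *Any $\min(n,d)$ inputs are linearly independent. Whenever $U$ is a disjoint union of nonempty sets $U_1,U_2$ and $|U|\le d$,*

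$$\frac{\det K_U}{\det K_{U_1}\det K_{U_2}}\ne\frac{\det A_U}{\det A_{U_1}\det A_{U_2}}.\tag{3}$$

Orthonormal inputs satisfy this, since then $\det K_U=(|U|+1)4^{-|U|}$. Both sides of (3) are analytic in $A_U$ on the convex set of positive definite correlation matrices. The Gram matrix of at most $d$ independent uniform inputs has a density on that set. Hence almost every dataset satisfies Assumption 1, for all $n$ and $d\ge2$.

## 3 MAIN RESULT: DRIFT WITH AND WITHOUT MOMENTUM

**Theorem 3.1 (Muon Drifts).** *Let the inputs be orthonormal. Fix the labels, $\alpha,\eta_0>0$ and $\delta\in(0,1)$. Consider either regime:*

- *(a) $\nu=0$, $0<\beta\le\beta_*$, $\eta_0\le\beta^2$, $\|y\|_\infty\le B$ and $n\ge n_0(\beta,\eta_0,B/\alpha,\delta)$, where $\beta_*>0$ is an absolute constant.*
- *(b) $\beta\in(0,1)$ and $\nu\ge0$ are arbitrary, and $n\ge n_0(\beta,\nu)$.*

*There are constants $c,\gamma,t_1,m_0>0$ and, for each $m\ge m_0$, an initialization event with the following property. For every $\gamma$-slow schedule starting at $\eta_0$, and every $t\ge t_1$ with $\tau_t\le c\sqrt m$,*

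$$L(W_t)\le2n\alpha^2\eta_t^2\qquad\text{and}\qquad\|f(\cdot;W_t)-f(\cdot;W_0)\|_{L^2}\ge c\,\alpha\tau_t.\tag{4}$$

*In (a), the event has probability at least $1-\delta$. In (b), its probability has a positive lower bound independent of $m$. That probability is at least $1-\delta$ for an open set of labels if $\eta_0\ge\eta_*(\beta,\nu,n,\delta)$.*

The order $\tau_t$ is the largest possible, since a step changes each prediction by at most $\alpha\eta_t$. If $\sum\eta_t=\infty$, the squared test error against any fixed target reaches $\Omega(m)$. If also $\eta_t\to0$, the training loss at that time tends to zero with the width. The threshold $\eta_*$ does not involve $\alpha$, so the loss bound can be arbitrarily small in the last case too.

**Corollary 3.2 (Divergence on Least Squares).** *For every $\beta\in(0,1)$ and $\nu\ge0$, there are a linear least-squares problem, $\gamma>0$ and an open set of starting points from which (1), with $\eta_t=(1+\gamma t)^{-a}$ and any $0<a\le1$, has $L(W_t)\to0$ and $\|W_t\|=\Theta(\tau_t)\to\infty$.*

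For the converse, define a point between consecutive iterates by

$$\overline W_t=\frac{\|e_{t+1}\|\,W_t+\|e_t\|\,W_{t+1}}{\|e_t\|+\|e_{t+1}\|},$$

with $\overline W_t=W_t$ if $e_t=0$.

**Theorem 3.3 (Spectral-GD Has Vanishing Drift).** *Let $\beta=\nu=0$ and let Assumption 1 hold. Fix the labels, $\alpha$, $\delta$ and any constant step $\eta>0$. There are $c,C,\rho,m_0>0$ such that for $m\ge m_0$, with probability at least $1-\delta$, all $1\le T\le c\sqrt m$ satisfy*

$$\frac{\|W_T-W_0\|_F}{T}\le C\omega^\rho,\qquad\frac1T\sum_{t<T}L(\overline W_t)\le C\omega,\qquad\text{where }\ \omega=\frac1T+\Big(\frac T{\sqrt m}\Big)^{1/3}.$$

The first bound controls all test predictions, because $|f(x;W)-f(x;W')|\le\alpha\|W-W'\|$ for unit $x$. The second says that typical steps pass through near-interpolants, however large $\eta$ is.

## 4 INTERMEDIATE LEMMAS

**Lemma 4.1 (Polar Perturbation).**

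1. *If $\|E\|,\|E'\|\le\frac12$, then $\|\mathrm{Polar}((I+E)Y(I+E'))-\mathrm{Polar}(Y)\|_F\le4(\|E\|_F+\|E'\|_F)$.*
2. *If $x=Yv$, then $\|x^\top(\mathrm{Polar}(Y+E)-\mathrm{Polar}(Y))\|\le3\|v\|\|E\|_F$ for every $E$.*

**Lemma 4.2 (Uniform Gate Bounds).** *Let $K\succ0$. With probability tending to one as $m\to\infty$, there is $\Phi$ with $\Phi^\top\Phi=K$ for which the following holds. For all $s>0$, all unit $x,x'$, and all $W,W'$ within Frobenius distance $s\sqrt m$ of $W_0$,*

$$\|\Phi(W)-\Phi\|_F\le\zeta,\qquad|\langle\phi(x;W_0),\phi(x';W_0)\rangle-k(x,x')|\le\zeta,$$

$$|f(x;W')-f(x;W)-\alpha x^\top(W'-W)\phi(x;W_0)|\le\alpha\zeta\|W'-W\|.$$

*Here $\zeta=C(s^{1/3}+m^{-1/6})$, and $C$ depends only on $X$.*

Each step of (1) has rank at most $n$, so $\|W_t-W_0\|_F\le\sqrt n\,\tau_t$.

**Lemma 4.3 (The Polar Step on Orthonormal Inputs).** *Let the inputs be orthonormal and put $\Omega_{ij}(p)=2x_i^\top Q(p)\phi_j$. If $p_i\neq0$, then $1\le\mathrm{sign}(p_i)\,\Omega_{ii}\le\sqrt2$. If $|p_i|\ge a>0$ and at least $n/2$ coordinates of $p$ have magnitude at least $a$, then*

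$$|\Omega_{ii}-\mathrm{sign}(p_i)|\le\frac{2|p_i|}{a\sqrt n}.\tag{5}$$

*If also $\|p\|_\infty\le a'$, then, with constants depending only on $a,a'$,*

$$\Omega_{ii}=\mathrm{sign}(p_i)+p_i/\|p\|+O(1/n),\tag{6}$$

$$\mathrm{sign}(p_i)(\Omega_{il}-\Omega_{ij})\ge c/n\qquad\text{whenever }j,l\ne i\text{ and }|p_j|\ge|p_l|+a.\tag{7}$$

**Lemma 4.4 (A Polar Step Is Determined by Its Training Effect).** *If $K\succ0$, there are $C$ and $\rho'\in(0,1]$, depending only on $X$, such that $\|Q(v)-Q(v')\|_F\le C\|g(v)-g(v')\|^{\rho'}$ for all $v,v'$.*

**Lemma 4.5 (Curvature).** *Under Assumption 1 there is $c>0$, depending only on $X$, such that $N(v')-\langle g(v),v'\rangle\ge c\|v'\|\|\hat v'-\hat v\|^2$ for all nonzero $v,v'$.*

The proofs are in Appendix A.

### 4.1 Proof of the drift guarantee

Step 1 reduces training to a recursion in $\mathbb R^n$. Step 2 gives a criterion for its coordinates to stay locked in periodic patterns. Steps 3 and 4 verify the criterion in the two regimes. Step 5 derives the drift.

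*Proof of Theorem 3.1.* **Step 1: Reduction.** Define

$$z_t=\frac{2e_t}{\alpha\eta_t},\qquad p_t=\nu z_t+\sum_{k=0}^t\beta^kz_{t-k}.$$

We will fix $n$ first and then a sufficiently small $\zeta$. Take $\gamma\le\zeta$. Take $c$ small and $m_0$ large enough that the errors in Lemma 4.2 are at most $\zeta$ while $\tau_t\le c\sqrt m$. We work on that lemma's event and within this horizon. Constants in Steps 1 and 5 may depend on $n$ and $d$, but not on $m,t,\zeta$.

Suppose $\|z_s\|_\infty\le n$ for $s\le t$, which the inductions below will maintain. Since $\sum_k\beta^k((1+\zeta)^k-1)=O(\zeta)$,

$$-\frac2{\alpha^2\eta_t}(M_t+\nu G_t)=\Gamma(p_t)+O(\zeta).$$

Here $K=(I+\mathbf 1\mathbf 1^\top)/4\succeq I/4$. So if $p_{t,i}\ne0$, then $x_i=\Gamma(p_t)v$ for some $v$ with $\|v\|\le2/|p_{t,i}|$. Lemma 4.1(2) gives

$$x_i^\top(W_{t+1}-W_t)=\eta_t\big(x_i^\top Q(p_t)+O(\zeta)\big)\qquad\text{if }|p_{t,i}|\ge1/n.\tag{8}$$

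For small $\zeta$, Lemma 4.2 and $\|\phi_i\|=1/\sqrt2$ now give

$$|z_{t+1,i}-z_{t,i}+\Omega_{ii}(p_t)|\le1/n\ \ \text{ if }|p_{t,i}|\ge1/n,\qquad|z_{t+1,i}-z_{t,i}|\le2\ \ \text{ for all }i.\tag{9}$$

Steps 2–4 use only (9), and their constants do not depend on $n$ or $t$. There $o(1)$ refers to $n\to\infty$.

**Step 2: A locking criterion.** For a four-periodic sequence $\bar z$, let $q_t=\nu\bar z_t+\sum_{k\ge0}\beta^k\bar z_{t-k}$. We use three patterns and their negatives:

| Type | $(\bar z_0,\bar z_1,\bar z_2,\bar z_3)$ | $(q_0,q_1,q_2,q_3)$ |
|---|---|---|
| $\mathsf A$ | $(1,0,-1,0)$ | $(P,S,-P,-S)$ |
| $\mathsf B$ | $(0,1,0,-1)$ | $(-S,P,S,-P)$ |
| $\mathsf C$ | $\frac12(1,-1,1,-1)$ | $(H,-H,H,-H)$ |

Here

$$P=\nu+\frac1{1+\beta^2}\ >\ S=\frac\beta{1+\beta^2},\qquad H=\frac12\Big(\nu+\frac1{1+\beta}\Big).$$

Each pattern satisfies $\bar z_{t+1}=\bar z_t-\mathrm{sign}(q_t)$. For $\mathsf A$ and $\mathsf B$ this needs $S>0$, which is where momentum enters.

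Suppose patterns are assigned to a set $\mathcal G$ of $(1-\mu)n\ge n/2$ coordinates. Regard $\bar z_t,q_t$ as vectors indexed by $\mathcal G$. Put $\kappa=\nu+1/(1-\beta)$ and define the offsets $b_{t,i}=\kappa(z_{t,i}-\bar z_{t,i})$. Choose $R>0$ and radii $0<r_i<\min_j|q_{j,i}|$ depending only on the type, and let

$$\mathcal K=\{b:\ |b_i|\le r_i\text{ for all }i\in\mathcal G,\ \ \|b\|\le R\sqrt n\}.$$

Let $t_0=\lceil n^{1/4}\rceil$. The *entry condition* has three parts:

- $\|z_t\|_\infty\le\log n$ for $t\le t_0$.
- $b_t\in\mathcal K$ and $\|b_{t+1}-b_t\|_\infty=O(n^{-1/2})$ for $t_0\le t\le3t_0$.
- $|z_{t,i}|\le3$ and $|p_{t,i}|\le4$ for all $i\notin\mathcal G$ and $t\ge t_0$.

We extend the second part to later times by induction. At a time $t\ge2t_0$, the earlier increment bounds and the geometric weights give

$$p_{t,i}=q_{t,i}+b_{t,i}+O(n^{-1/2}),\qquad i\in\mathcal G.\tag{10}$$

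If $b_t\in\mathcal K$ and $n$ is large, $p_{t,i}$ thus has the sign of $q_{t,i}$. Its magnitude lies between two positive constants determined by the patterns and radii alone. By (6) and (9),

$$b_{t+1,i}=b_{t,i}-\kappa p_{t,i}/\|p_t\|+O(1/n).$$

This renews the increment bound with a fixed constant. If $b_t,\dots,b_{t+3}\in\mathcal K$, we add four steps and write $b=b_t$. Coordinatewise,

$$b_{t+4}=b-\frac\kappa{\sqrt n}F+O(1/n),\qquad F=\sum_{j=0}^3w_j(q_j+b),\qquad\Big|w_j^{-2}-\frac{\|q_j+b\|^2}n\Big|\le16\mu+o(1).\tag{11}$$

Here $w_j=\sqrt n/\|p_s\|$ for the time $s\in[t,t+3]$ congruent to $j$ modulo 4.

It follows that $b_{t+4}\in\mathcal K$, provided that for some small $\epsilon>0$ independent of $n$,

$$\mathrm{sign}(b_i)F_i\ge\epsilon\quad\text{whenever }|b_i|\ge r_i-\epsilon,\tag{12}$$

$$\langle b,F\rangle\ge\epsilon n\quad\text{whenever }\|b\|\ge(R-\epsilon)\sqrt n.\tag{13}$$

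Indeed, every coordinate moves by $O(n^{-1/2})$, so only nearly tight constraints matter. By (12), a nearly tight coordinate moves inward. By (13) and $\|b_{t+4}\|^2=\|b\|^2-2\kappa\langle b,F\rangle/\sqrt n+O(1)$, a nearly tight norm decreases.

To check (13), we use convexity of the norm and then the inequality $\|v\|-\langle\hat q,v\rangle\ge\mathrm{dist}(v,\mathbb Rq)^2/(2\|v\|)$:

$$\Big\langle b,\frac{q+b}{\|q+b\|}\Big\rangle\ge\|q+b\|-\|q\|\ge\langle\hat q,b\rangle+\frac{\mathrm{dist}(b,\mathbb Rq)^2}{2\|q+b\|}.$$

The squared distances from $b$ to $\mathbb Rq_0$ and $\mathbb Rq_1$ sum to at least $(1-|\langle\hat q_0,\hat q_1\rangle|)\|b\|^2$. Hence

$$\frac{\langle b,F\rangle}n\ge c'\big(1-|\langle\hat q_0,\hat q_1\rangle|\big)\frac{\|b\|^2}n-C'\Big(\Big\|\sum_j\hat q_j\Big\|+\mu\Big)-o(1).\tag{14}$$

The constants $c',C'$ depend only on $R$ and on positive upper and lower bounds for $\|q_j+b\|/\sqrt n$.

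**Step 3: Regime (b).** Take $\mathcal G=[n]$. Give one coordinate type $\mathsf C$, and split the others as evenly as possible between $\mathsf A$ and $\mathsf B$. Set $r_i=r=\frac14\min\{S,H,P-S\}$. Let $R\le\min\{r,\beta(1-\beta)/4\}$ be small in terms of $\beta,\nu$. The initialization event is

$$b_0\in(-R/2,-R/4)^n.\tag{15}$$

*Entry.* Let $\bar p_t=\nu\bar z_t+\sum_{k\le t}\beta^k\bar z_{t-k}$ be the filtered pattern started from an empty buffer. For type $\mathsf A$,

$$\bar p_{2k}=(-1)^k(\nu+\ell_k),\qquad\bar p_{2k+1}=(-1)^k\beta\ell_k,\qquad\ell_k=\sum_{j=0}^k(-\beta^2)^j\ge1-\beta^2.$$

Type $\mathsf B$ is this sequence delayed by one step, with $\bar p_0=0$. For type $\mathsf C$, $(-1)^t\bar p_t\ge(1-\beta)/2$. So $\bar p_t$ has the sign of $q_t$ and magnitude at least $\beta(1-\beta)/2$, except for type $\mathsf B$ at time zero. In that case (15) makes $p_{0,i}$ negative and bounded away from zero, as required.

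We also have $\|p_t-\bar p_t\|_\infty\le\max_{s\le t}\|b_s\|_\infty$. Induction with (5) and (9) therefore shows that the signs follow the patterns up to time $3t_0$. The offset increments are $O(n^{-1/2})$, and $\|b_t\|_\infty\le R/2+o(1)$. This is the entry condition.

*Locking.* Put $\Lambda^2=(P^2+S^2)/2$. Then $\|q_j\|^2=\Lambda^2n+O(1)$, $\langle q_0,q_1\rangle=O(1)$ and $\sum_jq_j=0$. So (14) gives (13). Moreover $w_j=1/\Lambda+O(R)+o(1)$, and hence $F_i=4b_i/\Lambda+O(R)+o(1)$. This gives (12) when $R$ is small.

*Probability.* As $m\to\infty$, the initial training predictions converge in law to a centered Gaussian with covariance

$$\alpha^2\Big[\Big(\frac12-\frac1{2\pi}\Big)I+\frac1{2\pi}\mathbf 1\mathbf 1^\top\Big].\tag{16}$$

It has a positive density, so the probability of (15) has a positive limit for all labels. Also $\mathbb E\|z_0-2y/(\alpha\eta_0)\|^2=2n/\eta_0^2$. Suppose $2y/(\alpha\eta_0)$ lies in the open middle half of the box that (15) prescribes for $z_0$. Then for large $\eta_0$, Markov's inequality gives (15) with probability at least $1-\delta/2$.

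**Step 4: Regime (a).** In this step, the constants in $O(\beta)$ and $O(\beta^2)$ are absolute. We take $\beta_*$ small and then $n$ large.

*Initial data.* Write $z_{0,i}=k_i+\theta_i$ with $k_i\in\mathbb Z$ and $|\theta_i|\le\frac12$. Let

$$\mathcal G=\{i:\ k_i\ne0,\ \ \big||\theta_i|-\beta\big|\ge5\beta^2\}.$$

An index in $\mathcal G$ gets type $\pm\mathsf C$ if $|\theta_i|>\beta$. Otherwise it gets type $\pm\mathsf A$ if $k_i$ is odd and $\pm\mathsf B$ if $k_i$ is even. The signs are fixed by the trajectories below.

Under the limit law (16), condition on the common Gaussian component. The $z_{0,i}$ are then independent Gaussians with standard deviation at least $1/\eta_0\ge\beta^{-2}$. Their laws modulo 2 are within $O(\beta^2)$ of uniform in total variation, and $\mathbb P(k_i=0)=O(\beta^2)$. By Hoeffding's inequality and Gaussian tail bounds, with probability at least $1-\delta/2$,

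$$\frac{n_{\mathsf A}}n,\ \frac{n_{\mathsf B}}n=\beta+O(\beta^2),\qquad\mu=O(\beta^2),\qquad\frac1n\sum_i\Big(\frac12-|\theta_i|\Big)^2=\frac1{12}+O(\beta^2),\qquad\|z_0\|_\infty\le\log n.$$

Here $n_{\mathsf A},n_{\mathsf B},n_{\mathsf C}$ count the types. This event has a null boundary, so the probability estimate transfers to large $m$ with an arbitrarily small loss.

*All coordinates become bounded.* By (9), $|p_{t,i}-z_{t,i}\sum_{k\le t}\beta^k|\le2\sum_kk\beta^k\le\frac12$. If $|z_{t,i}|\ge1$, the coordinate therefore steps in the direction of zero, by an amount between $\frac12$ and 2. Thus

$$\|z_t\|_\infty\le\max\{3,\log n-t/2\}.$$

In particular $\|p_t\|_\infty\le2\log n$ always. For $t\ge t_0$ we have $\|z_t\|_\infty\le3$ and $\|p_t\|_\infty\le4$.

*Entry.* First follow a coordinate of $\mathcal G$ under the uncoupled rule $z_{t+1}=z_t-\mathrm{sign}(p_t)$. By symmetry let $k\ge1$. The coordinate descends to $\theta$ in $k$ steps. At the levels $\theta\pm1$ we have $p_t=z_t+O(\beta)$, so it returns to $\theta$. On arriving at $\theta$ from $\theta\pm1$,

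$$|p_t-((1+\beta)\theta\pm\beta)|\le\sum_{j\ge2}\beta^j\big(j+\tfrac12\big)\le3\beta^2.$$

There are two cases.

- If $|\theta|\ge\beta+5\beta^2$, then $p_t$ has the sign of $\theta$. The coordinate follows $\pm\mathsf C$, with $|b|=\kappa(\frac12-|\theta|)\le H-3\beta^2$.
- If $|\theta|\le\beta-5\beta^2$, it passes through $\theta$ without turning. It follows $\pm\mathsf A$ or $\pm\mathsf B$ as assigned, with $|b|=\kappa|\theta|\le S-3\beta^2$.

In both cases $|p_t|\ge\beta^2$ throughout. The vector of these offsets has norm at most $0.3\sqrt n$.

By (5), (9) and induction, the true coordinates in $\mathcal G$ see the same signs up to time $3t_0$, and deviate from the uncoupled ones by $O(t_0\log n/\sqrt n)=o(1)$. After $t_0$, their offset increments are $O(n^{-1/2})$. So the entry condition holds with $R=0.4$, with $r_i=S-\beta^2$ for types $\pm\mathsf A,\pm\mathsf B$, and with $r_i=H-\beta^2$ for type $\pm\mathsf C$.

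*Locking.* We have

$$\|q_j\|^2=n_{\mathsf C}H^2+\beta n+O(\beta^2n),\qquad\langle q_0,q_1\rangle=-n_{\mathsf C}H^2+O(\beta^2n),\qquad n_{\mathsf C}H^2=\big(\tfrac14+O(\beta)\big)n.$$

On $\mathcal K$, the numbers $\sqrt n/\|q_j+b\|$ and $w_j$ therefore lie in $[1,11]$. Also $1-|\langle\hat q_0,\hat q_1\rangle|=4\beta+O(\beta^2)$, and $\sum_jq_j=0$ implies $\|\sum_j\hat q_j\|=O(\beta^2)$. The constants in (14) are absolute here, so (13) follows.

For (12), consider first a coordinate of type $\pm\mathsf C$ with $|b_i|\ge H-2\beta^2$. Two of the four numbers $q_{j,i}+b_i$ have the sign of $b_i$ and magnitude at least $H$. The other two have magnitude at most $2\beta^2$. So $\mathrm{sign}(b_i)F_i\ge2H-44\beta^2>0$.

For types $\pm\mathsf A,\pm\mathsf B$,

$$F_i=b_i\sum_jw_j+q_{0,i}(w_0-w_2)+q_{1,i}(w_1-w_3).$$

The difference $\|q_j+b\|^2-\|q_{j+2}+b\|^2$ equals $4\sum_lq_{j,l}b_l$, summed over coordinates of these types. There are $O(\beta n)$ terms, each of size $O(\beta)$. By (11), $w_j-w_{j+2}=O(\beta^2)$. Hence $\mathrm{sign}(b_i)F_i\ge4\beta-O(\beta^2)>0$ when $|b_i|\ge S-2\beta^2$. This proves (12).

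**Step 5: Locked patterns force drift.** In both regimes $\|z_t\|_\infty\le3$ for $t\ge t_0$. This gives the loss bound in (4).

Pick $i,j,l\in\mathcal G$ of types $\pm\mathsf C,\pm\mathsf A,\pm\mathsf B$ respectively. Our radii satisfy $r_j+r_l<P-S$. By (10), for $t\ge2t_0$ the difference $|p_{t,j}|-|p_{t,l}|$ is positive at even times, negative at odd times, and bounded away from zero. The sign of $p_{t,i}$ also alternates. So (7) shows that

$$\Omega_{il}(p_t)-\Omega_{ij}(p_t)\ \text{ has one fixed sign and is bounded away from zero, for all }t\ge2t_0.\tag{17}$$

Write $\sum_{s<t}\eta_sQ(p_s)=\tau_tXZ\Phi^\top$ with $Z\in\mathbb R^{n\times n}$. Since $K=(I+\mathbf 1\mathbf 1^\top)/4$,

$$Z_{il}-Z_{ij}=\frac2{\tau_t}\sum_{s<t}\eta_s\big(\Omega_{il}(p_s)-\Omega_{ij}(p_s)\big).$$

The first $2t_0$ terms of the sum total $O(t_0\eta_0)$. Choose $t_1$ large and require $\gamma\le1/(2t_1)$, so that $\tau_{t_1}\ge t_1\eta_0/2$. Then (17) gives

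$$|Z_{il}-Z_{ij}|\ge c_1>0\qquad\text{for }t\ge t_1.\tag{18}$$

Equation (8) applies to $i,j,l$ at every step. For a unit vector $x=\xi_ix_i+\xi_jx_j+\xi_lx_l$, Lemma 4.2 therefore yields

$$h(x):=\frac{f(x;W_t)-f(x;W_0)}{\alpha\tau_t}=(\text{linear in }\xi)+\frac1{2\pi}\sum_{u,v\in\{i,j,l\}}Z_{uv}\,\xi_u\arcsin\xi_v+O(\zeta).$$

The nine even functions $\xi_u\arcsin\xi_v$ are linearly independent on the two-sphere. To see this, suppose $\sum_v\ell_v(\xi)\arcsin\xi_v=0$ with each $\ell_v$ linear. On any great circle through the pole $\xi_v=1$, we have $\arcsin\xi_v=\pi/2-|\theta|$, while the other terms are analytic near $\theta=0$. This forces $\ell_v=0$.

Taking even parts and using (18), we find a point $x$ with $|h(x)|\ge c_2-O(\zeta)$, where $c_2>0$. Since $\|W_t-W_0\|\le\tau_t$, Lemma 4.2 also gives $|h(x)-h(x')|\le C\|x-x'\|^{1/2}+O(\sqrt\zeta)$ on the whole sphere. For small $\zeta$, we get $|h|\ge c_2/2$ on a cap of fixed radius. Decreasing $c$ if necessary gives (4). □

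*Proof of Corollary 3.2.* Take $L(W)=\frac12\|y-JW\|^2$ for orthonormal inputs, so that $\alpha=1$ and $\Phi(W)\equiv\Phi$. Step 1 then holds with no time limit. Since $J$ is surjective, (15) defines a nonempty open set of starting points. Steps 2 and 3 give $L(W_t)\le2n\eta_t^2$. Equations (8) and (18) give $\|W_t-W_0\|\ge c\tau_t$ for $t\ge t_1$. □

### 4.2 Proof of the momentum-free guarantee

The energy in Step 2 below is modeled on the period-two argument of Goles & Olivos (1980). Functionals of two consecutive iterates also appear in work on the edge of stability; see Regis & Chewi (2026). Lemmas 4.4 and 4.5 turn the decrease of this energy into a statement about the weights.

*Proof of Theorem 3.3.* **Step 1: Reduction.** Now put $z_t=e_t/(\alpha\eta)$, $g_t=g(z_t)$ and $\zeta=(T/\sqrt m)^{1/3}\ge m^{-1/6}$. Constants do not depend on $m$ or $T$. By Markov's inequality, $\|z_0\|\le C$ with probability at least $1-\delta/2$.

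On the event of Lemma 4.2, $\Phi(W_t)^\top=\Phi^\top(I+E_t)$ with $\|E_t\|_F=O(\zeta)$, because $\Phi$ has full column rank. Lemmas 4.1(1) and 4.2 then give, for $t\le T$,

$$W_{t+1}-W_t=\eta Q(z_t)+O(\zeta),\qquad z_{t+1}=z_t-g_t+O(\zeta).\tag{19}$$

For small $c$, (2) gives $\|z_{t+1}\|^2\le\|z_t\|^2-\sqrt{\lambda_0}\|z_t\|+4n$, so the $z_t$ are bounded. If a residual vanishes, the run stops at zero loss, and we apply the argument to the earlier steps at an additive cost $O(1)$. So assume that none vanishes.

**Step 2: An energy.** Let $\Delta_t=\langle g_t+g_{t+1},z_{t+1}\rangle$. Since $g$ is odd, Lemma 4.5 gives

$$\Delta_t\ge c\|z_{t+1}\|\,\|\hat z_t+\hat z_{t+1}\|^2.\tag{20}$$

By (19), $\Delta_t=\langle z_t,z_{t+1}\rangle-\langle z_{t+1},z_{t+2}\rangle+O(\zeta)$. Telescoping,

$$\frac1T\sum_{t<T}\Delta_t\le C\omega.\tag{21}$$

**Step 3: The intermediate points.** Let $a,b,a'$ be the norms of $z_t,z_{t+1},z_{t+2}$. By Lemma 4.2,

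$$\frac{e(\overline W_t)}{\alpha\eta}=\frac{ab}{a+b}(\hat z_t+\hat z_{t+1})+O(\zeta).$$

By (20), $L(\overline W_t)\le C(\Delta_t+\zeta^2)$. The loss bound follows from (21).

**Step 4: Cancellation.** Let $s=\|g_t+g_{t+1}\|$. The component of $g_t+g_{t+1}$ along $\hat z_{t+1}$ is $\Delta_t/b$, which lies in $[0,2\sqrt n]$. The orthogonal component equals that of $z_t-z_{t+2}$ up to $O(\zeta)$. Its norm is thus at most $a\|\hat z_t+\hat z_{t+1}\|+a'\|\hat z_{t+1}+\hat z_{t+2}\|+O(\zeta)$. By (20),

$$bs^2\le C(\Delta_t+\Delta_{t+1}+\zeta^2).$$

The definition of $\overline W_t$ gives

$$\overline W_{t+1}-\overline W_t=b\Big(\frac{W_{t+1}-W_t}{a+b}+\frac{W_{t+2}-W_{t+1}}{a'+b}\Big).$$

By (2) and (19), both denominators are at least $\sqrt{\lambda_0}/2$, and $|a-a'|\le s+O(\zeta)$. By Lemma 4.4, $\|Q(z_t)+Q(z_{t+1})\|_F\le Cs^{\rho'}$. As $b$ and $s$ are bounded,

$$\|\overline W_{t+1}-\overline W_t\|_F\le C(bs^{\rho'}+\zeta)\le C(\Delta_t+\Delta_{t+1}+\zeta^2)^{\rho'/2}.$$

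Sum over $t\le T-2$, and use Jensen's inequality and (21). Since $\overline W_0$ and $\overline W_{T-1}$ are within one step of $W_0$ and $W_T$, the claim follows with $\rho=\rho'/2$. □

## 5 CONCLUSION

Spectral-GD and Muon can reach the same order of training loss and then treat the learned function very differently. The steps of Spectral-GD asymptotically cancel in pairs. Any positive momentum admits locked oscillations whose steps accumulate where the training loss cannot see them.

Our drift theorem assumes orthonormal inputs, exact polar factors and no weight decay, and its constants are not explicit. For large momentum such as $\beta=0.95$, we prove drift on an open set of initial residuals, but not that it is typical for all labels. Both finite-width theorems stop at path length of order $\sqrt m$, so they do not decide whether the training loss stays low forever.

## A PROOFS OF THE INTERMEDIATE LEMMAS

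### A.1 Polar perturbation

*Proof of Lemma 4.1.* **Part 1.** Bounds of this kind are due to Li (1997); we give a proof covering all ranks. The path $Y_s=(I+sE)Y(I+sE')$ has constant rank $r$. It satisfies $\dot Y_s=E_sY_s+Y_sE'_s$ with $\|E_s\|_F\le2\|E\|_F$ and $\|E'_s\|_F\le2\|E'\|_F$.

Work in singular bases of $Y_s$, with $\sigma_i=0$ for $i>r$. The $(i,j)$ entry of the derivative of the polar factor is:

- $(\dot Y_{ij}-\dot Y_{ji})/(\sigma_i+\sigma_j)$ if $i,j\le r$;
- $\dot Y_{ij}/(\sigma_i+\sigma_j)$ if exactly one index is at most $r$;
- zero otherwise.

Since $\dot Y_{ij}=(E_s)_{ij}\sigma_j+\sigma_i(E'_s)_{ij}$, this derivative has Frobenius norm at most $2(\|E_s\|_F+\|E'_s\|_F)$. Integrate over $s\in[0,1]$.

**Part 2.** Let $|Y|=(Y^\top Y)^{1/2}=Y^\top\mathrm{Polar}(Y)$. The row vector to be bounded equals

$$v^\top(|Y+E|-|Y|)-v^\top E^\top\mathrm{Polar}(Y+E).$$

Now apply the inequality $\||Y+E|-|Y|\|_F\le\sqrt2\|E\|_F$ of Araki & Yamagami (1981). □

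### A.2 Uniform gate bounds

*Proof of Lemma 4.2.* We count gates as in Du et al. (2018) and Anonymous (2026). Slabs and intersections of two half-spaces in $\mathbb R^d$ have finite VC dimension. By the Vapnik–Chervonenkis inequality, with probability tending to one, the fraction of initial weights in every such set is within $m^{-1/3}$ of its Gaussian measure. This proves the kernel bound.

With $\Phi_0=\Phi(W_0)$, take $\Phi=\Phi_0(\Phi_0^\top\Phi_0)^{-1/2}K^{1/2}$. Then $\|\Phi-\Phi_0\|_F=O(m^{-1/3})$.

For any $h>0$, a gate at $x$ can change only if $|w_r(0)^\top x|\le h$ or neuron $r$ has moved by more than $h$. Thus

$$\|\phi(x;W)-\phi(x;W_0)\|^2\le h+m^{-1/3}+s^2/h^2.$$

Taking $h=s^{2/3}$ proves the first bound. The last follows from the identity $f(x;W')-f(x;W)=\alpha\int_0^1x^\top(W'-W)\,\phi(x;W+u(W'-W))\,du$. □

### A.3 The polar step on orthonormal inputs

*Proof of Lemma 4.3.* We use $\mathrm{Polar}(Y)=\frac2\pi\int_0^\infty(YY^\top+s^2I)^{-1}Y\,ds$. With $K=(I+\mathbf 1\mathbf 1^\top)/4$, rescaling $s$ gives

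$$\Omega=\frac2\pi\int_0^\infty(D_p^2+pp^\top+s^2I)^{-1}(D_p+p\mathbf 1^\top)\,ds.$$

Put $\psi(s)=1+\sum_lp_l^2/(p_l^2+s^2)$. By the Sherman–Morrison formula,

$$\Omega_{ij}=\delta_{ij}\,\mathrm{sign}(p_i)+\frac{2p_i}\pi\int_0^\infty\frac{s^2\,ds}{(p_i^2+s^2)(p_j^2+s^2)\psi(s)}.$$

This gives $\mathrm{sign}(p_i)\Omega_{ii}\ge1$, and $\|\phi_i\|=1/\sqrt2$ gives the upper bound.

Under the hypothesis on $p$, we have $(a^2+s^2)\psi(s)\ge s^2+na^2/2$. So the integrand for $j=i$ is at most $1/(s^2+na^2/2)$, which proves (5).

For (6), compare this integrand with $1/(s^2+\|p\|^2)$, whose integral is $\pi/(2\|p\|)$. For $s\le1$ both are $O(1/n)$. For $s\ge1$ their ratio lies between $(1+a'^2/s^2)^{-2}$ and $1+a'^2/s^2$, so their difference is $O(1/(ns^2))$. Integrating proves (6).

Finally, for $j,l\ne i$,

$$\Omega_{il}-\Omega_{ij}=\frac2\pi\,p_i(p_j^2-p_l^2)\int_0^\infty\frac{s^2\,ds}{(p_i^2+s^2)(p_j^2+s^2)(p_l^2+s^2)\psi(s)}.$$

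Since $\psi\le n+1$, this proves (7). □

### A.4 A polar step is determined by its training effect

*Proof of Lemma 4.4.* Let $\mathcal Q$ be the closure of $\{Q(v):v\in\mathbb R^n\}$. We prove the following claim for arbitrary vectors $x_i$ and linearly independent $\phi_i$:

$$Q\in\mathcal Q,\quad\|Z\|\le1,\quad JZ=JQ\quad\Longrightarrow\quad\langle Z,Q\rangle=\|Q\|_F^2.$$

We use induction on $n$ and discard indices with $x_i=0$. The case $Q=0$, which includes $n=0$, is trivial. Otherwise write $Q=\lim_kQ(v^k)$, where the $v^k$ are unit vectors converging to some $v$ with support $U$.

Let $\mathcal U$ and $\mathcal V$ be the column and row spaces of $\Gamma(v)$. Then $\mathcal U=\mathrm{span}\{x_i:i\in U\}$ and $\mathcal V\subseteq\mathrm{span}\{\phi_i:i\in U\}$. For $i\notin U$, let $\tilde x_i$ and $\tilde\phi_i$ be the projections onto $\mathcal U^\perp$ and $\mathcal V^\perp$. The $\tilde\phi_i$ are linearly independent.

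Split $\Gamma(v^k)$ into blocks $\Gamma_{ab}$ along $\mathcal U\oplus\mathcal U^\perp$ and $\mathcal V\oplus\mathcal V^\perp$. The block $\Gamma_{11}$ has an invertible limit, and the other blocks tend to zero. We have $\Gamma_{22}=\sum_{i\notin U}v_i^k\tilde x_i\tilde\phi_i^\top$. Independence of the $\tilde\phi_i$ gives $\Gamma_{21}=\Gamma_{22}R$ for a fixed matrix $R$. The Schur complement is therefore $\Gamma_{22}(I-R\Gamma_{11}^{-1}\Gamma_{12})$, and block elimination yields

$$\Gamma(v^k)=(I+o(1))\,\big(\Gamma(v)\oplus\Gamma_{22}\big)\,(I+o(1)).$$

By Lemma 4.1(1), $Q=Q(v)\oplus\tilde Q$, where $\tilde Q$ lies in the set $\mathcal Q$ of the smaller system $(\tilde x_i,\tilde\phi_i)_{i\notin U}$.

Next, $\langle Z,\Gamma(v)\rangle=\langle JQ,v\rangle=\|\Gamma(v)\|_*$. A contraction attaining this value maps each right singular vector of $\Gamma(v)$ to the matching left one, and its transpose maps it back. Hence $Z=Q(v)\oplus\tilde Z$. The equation $JZ=JQ$ now gives $\tilde x_i^\top(\tilde Z-\tilde Q)\tilde\phi_i=0$ for $i\notin U$, and the induction hypothesis proves the claim.

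If $Q,Q'\in\mathcal Q$ and $JQ=JQ'$, applying the claim in both directions gives $\|Q-Q'\|_F^2=0$.

The Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7) concerns continuous semialgebraic functions $f_1,f_2$ on a compact semialgebraic set. If $f_2$ vanishes wherever $f_1$ does, then $|f_2|^k\le C|f_1|$ for some $C$ and integer $k\ge1$. Apply it on $\mathcal Q\times\mathcal Q$ to $f_1=\|J(Q-Q')\|$ and $f_2=\|Q-Q'\|_F$. The constants depend only on $X$, since $\Phi$ equals $K^{1/2}$ up to an isometry. □

### A.5 Curvature

*Proof of Lemma 4.5.* The case $n=1$ is immediate. Restrict to the spans of the $x_i$ and the $\phi_i$, so that $\Gamma(v)$ has size $\min(n,d)\times n$. For a matrix $O$ of this size with $OO^\top=I$, let $T_O(h)$ be the component of $\Gamma(h)$ orthogonal to the subspace $\{YO:Y=Y^\top\}$.

**Part 1: $\dim\ker T_O\le1$.** Otherwise the kernel contains non-proportional $h,h'$ with the same support $U$. Write $\Gamma(h)=YO$ and $\Gamma(h')=Y'O$. Both symmetric matrices have range $\mathcal U=\mathrm{span}\{x_i:i\in U\}$. So $\Gamma(h')=Y'Y^+\Gamma(h)$, where $Y^+$ is the pseudoinverse. As the $\phi_i$ are independent, each $x_i$ with $i\in U$ is an eigenvector of $Y'Y^+$, with eigenvalue $h_i'/h_i$.

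Let $U_1$ be one level set of this ratio, and let $U_2=U\setminus U_1\ne\emptyset$. The spans of the inputs in $U_1$ and $U_2$ meet only in zero. By general position, $|U|\le d$, and the columns of $X_U$ are independent.

Let $\Pi$ be the projection onto $\mathcal U$, and define $V$ by $\Pi O\Phi_U=X_UV$. Then

$$Y=\Gamma(h)O^\top\Pi=X_UD_hV^\top X_U^\top,$$

and likewise for $Y'$. Symmetry gives $h_iV_{ji}=h_jV_{ij}$ and $h'_iV_{ji}=h'_jV_{ij}$. So $V$ is block diagonal along $U_1,U_2$.

The partial isometry $\Pi O=Y^+\Gamma(h)$ has row space $\mathrm{span}\{\phi_i:i\in U\}$. It therefore preserves the inner products of these vectors, so $K_U=V^\top A_UV$. Taking determinants of this identity and of its two diagonal blocks contradicts (3).

**Part 2: The inequality.** By Part 1 and compactness, the second smallest singular value of $T_O$ is at least some $\sigma>0$, uniformly in $O$.

By homogeneity, let $v,v'$ be unit vectors. Take polar decompositions $\Gamma(v)=YO$ and $\Gamma(v')=Y'O'$, with $Y,Y'\succeq0$ and $OO^\top=O'O'^\top=I$. Then $v\in\ker T_O$ and $\|Y'\|\le\sqrt n$, so

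$$N(v')-\langle O,\Gamma(v')\rangle=\tfrac12\|Y'^{1/2}(O'-O)\|_F^2\ge\frac{\|\Gamma(v')-Y'O\|_F^2}{2\sqrt n}\ge\frac{\sigma^2\,\mathrm{dist}(v',\mathbb Rv)^2}{2\sqrt n}.$$

The compact polar factor $Q(v)$ is the average of two admissible choices of $O$, with opposite signs on the null spaces. So the same lower bound holds for $N(v')-\langle g(v),v'\rangle$.

Finally, $\mathrm{dist}(v',\mathbb Rv)=\frac12\|v-v'\|\|v+v'\|$. This proves the lemma when $\|v+v'\|\ge\sqrt{\lambda_0/n}$. In the remaining case, (2) gives

$$N(v')-\langle g(v),v'\rangle=N(v')+N(v)-\langle g(v),v+v'\rangle\ge\sqrt{\lambda_0}.\qquad\square$$
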